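# Massive Ensembles Without a Planner: The Price of Decentralization for the Worst Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

A large ensemble of agents coupled through a mean field is often judged by whichever agent does worst in the run at hand. We determine how much a central planner can gain on this criterion over agents who never communicate. The dynamics may be nonlinear, the costs nonconvex, and the agents all different. We assume bounded Lipschitz data, independent noise and stable dynamics.

We first show that a communication-free policy keeps all but $O(d\varepsilon^{-3}\log(1/\varepsilon))$ agents, in expectation, within $\varepsilon$ of the planner's optimal worst-agent cost. Here $d$ is the dimension of the mean field, and the bound holds for every population size and every horizon $T$. For long horizons the exponent improves from $3$ to $2$, which is optimal.

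If every type of agent has at least $n$ members, no agent needs to be excluded. The largest possible gap in time-averaged worst-agent cost is then of order
$$\frac1T+\frac{\log T}{\log n+\sqrt{T\log n}}+n^{-1/3},$$
up to a factor $(\log n)^{1/3}$ in the last term. A policy achieving the upper bound comes from a chance-constrained mean-field program, followed by a local online editing rule.

## 1 Introduction

Federated systems combine many agents, and coordinating them centrally becomes expensive as the ensemble grows. Yang, Emerson, Tavakoli and Kratsios [1] ask what such agents should do when the system is judged by its weakest member. For a linear-quadratic model with homogeneous agents, they derive a decentralized policy as the large-population limit of the feedback Nash equilibrium. They leave heterogeneous agents as future work.

Their theory concerns the largest *expected* cost. Their experiments find the worst agent in each run and then average over runs, which measures the expected largest *realized* cost. The second criterion is the one a deployed system experiences, and a Nash policy can be arbitrarily far from optimal for it (Proposition 1).

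The usual mean-field arguments do not reach this criterion. The worst of $N$ agents is produced by events of probability about $1/N$, which a weak limit does not see. A planner can also use the whole crowd to steer the mean field in favour of the few agents who are in trouble. This leads to the question:

> **How well can agents who never communicate protect the worst among them?**

**Contributions.** We compare decentralized policies with the best of all centralized policies. With no homogeneity assumption, the planner's advantage is confined to a number of agents that does not grow with the population or the horizon (Theorem 1). When each type is replicated, we bound the advantage for the very worst agent and reduce the $N$-agent problem to a program over one-agent policies (Theorem 2). This bound does not depend on the number of types. Theorem 3 gives the corresponding lower bounds. At horizons $T\asymp\log n$, the price of decentralization is $\Theta(\log\log n/\log n)$, far above the polynomial rates familiar from mean-field theory.

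**Organization of the Paper.** Section 2 sets up the model. Section 3 gives the policy and its guarantees, and Section 4 gives the lower bounds. Section 5 discusses limitations. The proofs are in the appendices.

### 1.1 Related Work

**Decentralized Policies for Mean-Field Games and Teams.** Decentralized $O(1/N)$-Nash equilibria are known for linear-quadratic games [2]. For a planner minimizing an expected aggregate cost, there are convergence rates [3, 4], dimension-free bounds for heterogeneous convex problems [5], and limit theorems for clustered teams [6]. Risk-sensitive and risk-averse games [7, 8] change each agent's own objective. These works do not treat the realized maximum over the population, and we know of no earlier bound on its price of decentralization under mean-field coupling.

**Extremes and Exceptional Agents.** Maxima of uncontrolled mean-field particle systems are studied in [9]. A planner who pushes the lagging particle is analyzed in [10]. Theorem 1 resembles the Shapley–Folkman estimates of static optimization [11], in which the number of exceptional agents is governed by the dimension of the coupling.

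**Entropy and Online Concentration.** Lemma 3 is a controlled version of Csiszár's entropy inequality for conditioned product measures [12]. Lemma 4 uses Marton's sequential coupling [13]. Steering a random process by changing a few coordinates online is an idea from collective coin flipping and computational concentration of measure [14, 15, 16]. Algorithm 1 is a rule of this kind, designed to suppress an already rare event while leaving typical behaviour unchanged.

### 1.2 Notation and Conventions

We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$. A *flow* is a sequence $m\in\mathbb B^T$, and $\|m\|=\frac1T\sum_{t=1}^T|m_t|$. Relative entropy and total variation distance are $\mathrm{KL}$ and $\mathrm{TV}$. Logarithms are natural. The letter $C$ denotes constants depending only on $d$ and on the number $L$ defined below, and $c$ denotes positive absolute constants. Both may change from line to line.

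## 2 Preliminaries on Worst-Agent Control

We first record why a different policy is needed.

**Proposition 1 (Nash Policies Do Not Protect the Worst Agent).** *For every $A>0$ there is a one-step instance of the model of [1], with bounded i.i.d. features, with the following property. For all large $N$, the Nash policy and its decentralized limit have expected worst-agent cost at least $A$, while the zero control gives every agent cost $1$.*

*Proof.* See Appendix A. ∎

### 2.1 The Finite Population Model

At each time $t=1,\dots,T$, agent $i\in\{1,\dots,N\}$ chooses an action $a^i_t$ and then observes a noise variable $w^i_t\sim\nu^i_t$. All noise variables are independent. States, mean field and costs are
$$X^i_t=F^i_t(X^i_{t-1},\mu_{t-1},w^i_t),\qquad \mu_t=\frac1N\sum_{i=1}^N g^i_t(X^i_t),\qquad C_i=\frac1T\sum_{t=1}^T\ell^i_t(X^i_t,\mu_t).\tag{1}$$
The maps $F^i_t,g^i_t,\ell^i_t$ may also depend, in any measurable way, on the agent's actions $a^i_1,\dots,a^i_t$. We suppress this from the notation. The initial values $X^i_0$ and $\mu_0$ are deterministic, and all spaces are Polish.

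**Assumption 1 (Bounded Lipschitz Data).** *The state spaces have diameter at most $1$. The maps $g^i_t$ take values in $\mathbb B$ and are $1$-Lipschitz. The maps $\ell^i_t$ take values in $[0,1]$ and are $1$-Lipschitz in each displayed argument. For fixed noise and actions,*
$$\operatorname{dist}\big(F^i_t(x,z,w),F^i_t(x',z',w)\big)\le\theta\operatorname{dist}(x,x')+\bar\theta\,|z-z'|.$$

Assumption 1 holds throughout, and we set
$$L=1+\sum_{s=0}^T(\theta+\bar\theta)^s\ge2.$$
The dynamics are *stable* if $\theta+\bar\theta<1$. In that case $L$ is bounded independently of $T$.

A *centralized policy* chooses all actions as measurable functions of all past noise and of a random seed. A *local policy* for agent $i$ uses only that agent's past noise and a private seed. A *decentralized policy* consists of one local policy per agent, with independent seeds. We write
$$V_{\rm cen}=\inf_{\text{centralized}}\mathbb E\max_iC_i,\qquad V_{\rm dec}=\inf_{\text{decentralized}}\mathbb E\max_iC_i .$$
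Two agents have the same *type* if they have the same spaces, maps, noise laws and initial state.

**The model of [1].** There the prediction evolves as $Y^i_{t+1}=\theta Y^i_t+\bar\theta\,Y^{(N)}_t+Z^i_t\beta^i_t$, with matrices $\theta,\bar\theta$ and quadratic costs. The feature $Z^i_t$ is the noise and the readout $\beta^i_t$ is the action. Suppose the features are independent and that features, targets and readouts are bounded.

If $\|\theta\|_{\rm op}+\|\bar\theta\|_{\rm op}<1$, the predictions stay in a fixed ball. After rescaling and projecting onto that ball, Assumption 1 holds with stable dynamics. If the sum equals $1$, Assumption 1 still holds, with $L$ and the scale factors polynomial in $T$. No relation between the feature laws of different agents is needed.

### 2.2 One Agent Against a Frozen Flow

The *record* of an agent is its sequence $\omega=(a_1,w_1,\dots,a_T,w_T)$. We identify a local policy with the law of the record it produces.

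Given a record $\omega$ and a flow $m$, run the recursion of agent $i$ with $m$ in place of $\mu$, taking $m_0=\mu_0$. Let $c_i(\omega,m)$ be the resulting cost and $\xi_i(\omega,m)\in\mathbb B^T$ the resulting sequence of values of $g^i_t$. For laws $R=(R_1,\dots,R_N)$ on records, define the *bias*
$$B(m,R)=\Big\|\frac1N\sum_i\mathbb E_{R_i}\xi_i(\cdot,m)-m\Big\| .$$

## 3 Main Results

### 3.1 Phase 1: The Chance-Constrained Mean-Field Program

Before play begins, we choose a level $M\in[0,1]$, a flow $m$ and local policies $R_i$ according to
$$V_{\rm mf}=\inf\Big\{M+L^2B(m,R)\ :\ \sum_{i=1}^N R_i\big(c_i(\cdot,m)>M\big)\le1\Big\}.\tag{2}$$
Averaging the policies within a type changes neither the objective nor the constraint, so one policy per type suffices. For fixed $(M,m)$ the program is convex in $R$. For identical agents it asks a single agent to minimize the $(1-1/N)$-quantile of its cost while reproducing the flow on average.

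### 3.2 Phase 2: Online Editing

Under (2), some agent may still exceed the level with constant probability. Algorithm 1 makes a substantial excess unlikely. The agent keeps a *virtual* noise history $\tilde w$ and acts as if that history were the true one. An *edit* is a time at which it records something other than what it observed. By stability, a few edits have little effect on its true cost.

---

**Algorithm 1: Online Editing (run by each agent alone)**

**Input:** a local policy, a set $\mathcal F$ of failing records that has probability at most $\delta>0$ under it, and parameters $\varepsilon\in(\delta,1)$ and $v\ge1$.

Set
$$u=\log\frac\varepsilon\delta,\qquad \tau=\frac{u}{\min\{2T,\sqrt{8T(u+v)}\}},\qquad r=\Big\lceil \frac v\tau\Big\rceil .$$
Let $h_t(s,w_1,\dots,w_t)$ be the probability of $\mathcal F$ under the input policy, given the seed $s$ and the first $t$ noise values.

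1. Draw the seed $s$. If $h_0(s)>e^{-u}$, replace $s$ by a seed with $h_0\le\delta$ and raise the alarm. Set $H_0=h_0(s)$.
2. For $t=1,\dots,T$:
   - Play the action prescribed for $(s,\tilde w_1,\dots,\tilde w_{t-1})$ and observe $w_t$. Write $h(\cdot)=h_t(s,\tilde w_1,\dots,\tilde w_{t-1},\cdot)$ and $E=\{h\le e^{-\tau}H_{t-1}\}$.
   - If $h(w_t)>e^{-u}$, raise the alarm. Once raised, it stays raised.
   - If the alarm is raised and fewer than $r$ edits have been made, edit in either of two cases:
     - **(a)** if $\nu_t(E)>0$ and $h(w_t)>H_{t-1}$, draw $\tilde w_t\sim\nu_t(\cdot\mid E)$;
     - **(b)** if $\nu_t(E)=0$ and $h(w_t)>e^{\tau}H_{t-1}$, draw $\tilde w_t\sim\nu_t(\cdot\mid h\le H_{t-1})$.
   - If no edit was made, set $\tilde w_t=w_t$. In every case set $H_t=h(\tilde w_t)$.

---

**Proposition 2 (A Few Edits Suppress a Rare Failure).** *Algorithm 1 defines a local policy within total variation distance $\varepsilon$ of the input policy. It makes at most*
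$$r\le1+\frac vu\min\big\{2T,\sqrt{8T(u+v)}\big\}\tag{3}$$
*edits, and its virtual record lies in $\mathcal F$ with probability at most $2\delta e^{-v}$.*

*Proof.* See Appendix C. ∎

The total variation bound ensures that typical agents behave as before, so the population still produces the planned flow.

### 3.3 Main Guarantees

The first theorem allows every agent to be different and to have its own cost budget.

**Theorem 1 (Without Homogeneity, a Planner Helps Boundedly Many Agents).** *Let $0<\varepsilon\le1/4$ and $M_1,\dots,M_N\in\mathbb R$. Suppose that some centralized policy satisfies $\mathbb P(C_i\le M_i\text{ for all }i)\ge\varepsilon/3$. Then some decentralized policy satisfies*
$$\mathbb E\,\#\{i:\ C_i>M_i+9L^3\varepsilon\}\ \le\ \frac{2d\log(3/\varepsilon)}{\varepsilon^2}\,\big(9+Te^{-\varepsilon T/4}\big).$$
*The last factor is at most $9+2/\varepsilon$ for every $T$, and at most $18$ when $T\ge\varepsilon^{-2}$. The hypothesis always holds with $M_i=V_{\rm cen}+2\varepsilon$.*

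*Proof.* See Appendix D. ∎

When types are replicated, the exceptions disappear. Define
$$\bar\rho(n,T)=\frac1T+\frac{\log T}{\log n+\sqrt{T\log n}}+\Big(\frac{\log n}{n}\Big)^{1/3}.$$

**Theorem 2 (Decentralized Policies Protect the Very Worst Agent).** *Let $T\ge2$, and suppose that every type has at least $n\ge2$ members. Then*
$$V_{\rm cen}\le V_{\rm dec}\le V_{\rm mf}+C\bar\rho(n,T)\qquad\text{and}\qquad V_{\rm mf}\le V_{\rm cen}+C\bar\rho(n,T).$$
*More precisely, take any feasible point of (2) with one policy per type. Let each agent with $\delta_i=R_i(c_i(\cdot,m)>M)>0$ run Algorithm 1 on this failure event, with $\delta=\delta_i$, $\varepsilon=n^{-1/3}$ and $v=4\log T$. Let the other agents keep their policies. Then*
$$\mathbb E\max_iC_i\le M+L^2B(m,R)+C\bar\rho(n,T).$$

*Proof.* See Appendix D. ∎

For stable dynamics, the gap therefore tends to zero whenever $n$ and $T$ both tend to infinity, at any relative speed and with any number of types.

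## 4 Sharpness of the Guarantees

**Theorem 3 (Lower Bounds on the Price of Decentralization).** *The following hold even if decentralized agents may share a random seed and observe the past mean field.*

*(i) For all $n,T\ge2$ there is a model with $d=1$, $L\le3$ and two types of $n$ agents each, such that*
$$V_{\rm dec}-V_{\rm cen}\ge c\Big(\frac1T+\frac{\log T}{\log n+\sqrt{T\log n}}+n^{-1/3}\Big).$$

*(ii) For all $k\ge d\ge1$, all $N\ge2k$ and all sufficiently large $T$, there is a model with $L\le3$ in which every decentralized policy satisfies*
$$\mathbb E\,\#\{i:\ C_i>V_{\rm cen}+c\sqrt{d/k}\}\ge k/2.$$

*Proof.* See Appendix E. ∎

By part (ii), the long-horizon bound of Theorem 1 is optimal up to the factor $\log(3/\varepsilon)$. Part (i) and Theorem 2 give the following orders for the largest possible gap, for fixed $d$ and bounded $L$.

| Horizon | Price of decentralization |
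|---|---|
| $T\lesssim\log n/\log\log n$ | $1/T$ |
| $\log n/\log\log n\lesssim T\lesssim\log n$ | $\log\log n/\log n$ |
| $\log n\lesssim T\le n^{2/3}$ | $\log T/\sqrt{T\log n}$ |
| $T\gtrsim n^{2/3}\log n$ | between $n^{-1/3}$ and $(\log n/n)^{1/3}$ |

## 5 Conclusions, Limitations, and Future Work

For fixed accuracy, a planner can keep only boundedly many more agents within their cost budgets than a communication-free policy can. With replicated types, its advantage for the worst agent vanishes at the rate found above.

The policies are designed offline from the agents' models. Program (2) removes the dependence on the joint state, but we do not claim that it can be solved in time polynomial in $T$. We assume bounded data and independent noise, and we treat targets as a given sequence, as the theory in [1] does. Common noise remains open.

The factor $(\log n)^{1/3}$ at very long horizons is also unresolved. Our example for the term $n^{-1/3}$ uses an action with a permanent effect, so that term may improve when past actions are forgotten.

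## Appendix A. Proof of Secondary Results

*Proof of Proposition 1.* Take scalar features, $T=1$, $\theta=\bar\theta=0$, target $1$ and all cost weights equal to $1$. The realized cost of agent $i$ is
$$(1-Z_i\beta_i)^2+\Big(Z_i\beta_i-\frac1N\sum_jZ_j\beta_j\Big)^2+\beta_i^2 .$$
Let $Z_i=b$ with probability $b^{-3}$ and $Z_i=1$ otherwise. The first two moments $z_1,z_2$ of $Z_i$ tend to $1$ as $b\to\infty$.

The first-order conditions give the Nash control
$$\beta_N=\frac{z_1}{1+z_2+(1-1/N)^2(z_2-z_1^2)},$$
and the decentralized control is its limit as $N\to\infty$. For large $b$, all these numbers lie in $[1/3,1]$. If $N\ge b^3$, some agent has $Z_i=b$ with probability at least $1/2$. The expected worst cost is then at least $(b/3-1)^2/2$. The zero control costs $1$. ∎

**Lemma 1 (Stability).**

*(i) Both $c_i(\omega,\cdot)$ and $\xi_i(\omega,\cdot)$ are $L$-Lipschitz for $\|\cdot\|$.*

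*(ii) Changing $r$ noise values of a record, and none of its actions, changes $c_i(\omega,m)$ and $\xi_i(\omega,m)$ by at most $Lr/T$.*

*(iii) If the agents have records $\omega_i$, then $C_i=c_i(\omega_i,\mu)$ and $\mu=\frac1N\sum_i\xi_i(\omega_i,\mu)$. Moreover, for every flow $m$,*
$$\|\mu-m\|\le L\Big\|\frac1N\sum_i\xi_i(\omega_i,m)-m\Big\|.$$

*Proof.* Let $D_t$ be the distance between the two state trajectories being compared, so $D_0=0$.

In (i), $D_t\le\theta D_{t-1}+\bar\theta|m_{t-1}-m'_{t-1}|$. Summing gives $\sum_tD_t\le(L-1)T\|m-m'\|$. In (ii), $D_t\le\theta D_{t-1}+\mathbf 1\{w_t\ne w'_t\}$, which gives $\sum_tD_t\le(L-1)r$. Both claims now follow from the Lipschitz bounds on $g^i_t$ and $\ell^i_t$.

The identities in (iii) restate (1). For the inequality, compare the true states with the states computed from $m$, and average $D_t$ over agents. Let $e_t$ be the Euclidean norm of the $t$-th entry of $\frac1N\sum_i\xi_i(\omega_i,m)-m$, with $e_0=0$. Then $|\mu_t-m_t|\le D_t+e_t$, so $D_t\le(\theta+\bar\theta)D_{t-1}+\bar\theta e_{t-1}$. Hence $\sum_tD_t\le(L-1)\sum_te_t$. ∎

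**Lemma 2 (Reassembling Local Policies).** *Run local policies $R_1,\dots,R_N$ independently, and fix a flow $m$. There is a random variable $D\ge0$ such that*
$$C_i\le c_i(\omega_i,m)+L^2\big(B(m,R)+D\big)\quad\text{for all }i.$$
*It satisfies $\mathbb ED\le N^{-1/2}$ and $\mathbb P(D>N^{-1/2}+x)\le e^{-Nx^2/2}$ for $x>0$.*

*Proof.* Take $D=\|\frac1N\sum_i(\xi_i(\omega_i,m)-\mathbb E\xi_i(\omega_i,m))\|$ and apply Lemma 1(i) and (iii). The records are independent, so a variance computation at each time gives the bound on $\mathbb ED$. Changing one record changes $D$ by at most $2/N$, so McDiarmid's inequality gives the tail bound. ∎

## Appendix B. Proof of the Decoupling Inequality

**Lemma 3 (Decoupling).** *Under the hypothesis of Theorem 1, put $K=2dT\log(3/\varepsilon)$. There exist a flow $m$, laws $Q_i$ on records and local policies $P_i$ such that, with $\kappa_i=\mathrm{KL}(Q_i\|P_i)$:*

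*(a) $\sum_i\kappa_i\le K$;*

*(b) the set $\mathcal F_i=\{c_i(\cdot,m)>M_i+L\varepsilon\}$ satisfies $Q_i(\mathcal F_i)=0$ and $P_i(\mathcal F_i)\le\kappa_i$;*

*(c) $B(m,(Q_i)_i)\le2L\varepsilon$.*

*If all $M_i$ are equal and every type has at least $n$ members, we may also require $\kappa_i\le K/n$ for all $i$.*

*Proof.* Let $P$ be the joint law of the records under the centralized policy. The ball $\mathbb B$ has an $\varepsilon$-net with at most $(3/\varepsilon)^d$ points. Hence there is a flow $m$ for which the event
$$\mathcal A=\{C_i\le M_i\text{ for all }i,\ \ \|\mu-m\|\le\varepsilon\}$$
has probability at least $(\varepsilon/3)^{dT+1}\ge e^{-K}$. Put $Q=P(\cdot\mid\mathcal A)$, so that $\mathrm{KL}(Q\|P)\le K$. Let $Q_i$ be its $i$-th marginal.

Let $P_i$ be the local policy that draws each action from its conditional law under $Q_i$, given the agent's own past record. The noise under $P_i$ has its true law. The laws $Q_i$ and $P_i$ have the same action kernels, so the chain rule gives
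$$\kappa_i=\sum_t\mathbb E_Q\,\mathrm{KL}\big(Q(w^i_t\in\cdot\mid a^i_1,w^i_1,\dots,a^i_t)\,\big\|\,\nu^i_t\big).\tag{4}$$

Now order the variables of the whole system by time. Within time $t$, list all actions first and then $w^1_t,\dots,w^N_t$. By convexity of relative entropy, each term of (4) can only increase if we condition on everything that precedes $w^i_t$ in this order. Under $P$, the corresponding conditional law is $\nu^i_t$. The enlarged terms, over all $i$ and $t$, are therefore distinct terms in the chain rule for $\mathrm{KL}(Q\|P)$. The remaining terms are nonnegative, which proves (a).

On $\mathcal A$, Lemma 1 gives
$$c_i(\omega_i,m)\le M_i+L\varepsilon,\qquad \Big\|\frac1N\sum_i\xi_i(\omega_i,m)-m\Big\|\le(L+1)\varepsilon.$$
This proves (c) and shows that $Q_i(\mathcal F_i)=0$. By data processing, $\kappa_i\ge-\log(1-P_i(\mathcal F_i))\ge P_i(\mathcal F_i)$, which completes (b).

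For the last claim, first let the planner relabel the agents by a uniformly random permutation within each type. Then $P$ and $\mathcal A$ are invariant under such permutations. So $\kappa_i$ is constant on each type, and (a) gives $\kappa_i\le K/n$. ∎

## Appendix C. Proof of the Editing Guarantees

*Proof of Proposition 2.* Define $h_t$ pointwise by integrating out the future noise. Then $\int h\,d\nu_t=H_{t-1}$ at every step. In particular $\nu_t(h\le H_{t-1})>0$, so rule (b) is well defined. Bound (3) is immediate from the definitions.

*The alarm is rare.* Couple the algorithm with the input policy by giving them the same initial seed and noise. They agree unless the alarm is raised. Under the input policy, $h_t$ is a nonnegative martingale with mean at most $\delta$. By the maximal inequality, the alarm has probability at most $\delta e^u=\varepsilon$. This proves the total variation bound.

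The virtual record fails exactly when $H_T=1$. This can happen only if the alarm has been raised, and we distinguish two cases.

*Failure after $r$ edits.* Let $J_t$ be the number of edits up to time $t$. At an edit, $H_t\le e^{-\tau}h(w_t)$, and otherwise $H_t=h(w_t)$. Thus $H_te^{\tau J_t}$ is a supermartingale with initial mean at most $\delta$. It follows that
$$\mathbb P(H_T=1,\ J_T=r)\le\delta e^{-\tau r}\le\delta e^{-v}.$$

*Failure with fewer than $r$ edits.* Let $\sigma$ be the alarm time. In this case the editing rule is in force at every step from $\sigma$ on, and it ensures $H_t\le e^\tau H_{t-1}$. Before the first such step, $H\le e^{-u}$. If $\tau=u/(2T)$, then $H_T\le e^{-u/2}<1$, so failure is impossible.

Otherwise $\tau^2=u^2/(8T(u+v))$. Since $\tau\le u/2$, we have $H_\sigma\le e^{-u/2}$. Consider a step $t>\sigma$ at which edits remain.

- If $\nu_t(E)>0$, then $H_t\le H_{t-1}$.
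- If $\nu_t(E)=0$, then $\log(H_t/H_{t-1})$ lies in $[-\tau,\tau]$. Its conditional mean is nonpositive by Jensen's inequality.

In both cases, using Hoeffding's lemma in the second,
$$\mathbb E[H_t^p\mid\text{past}]\le e^{p^2\tau^2/2}H_{t-1}^p\qquad(p>0).$$
Stop at the $r$-th edit and apply Markov's inequality. Given the history up to $\sigma$, the probability of $\{H_T=1,\ J_T<r\}$ is at most
$$\inf_{p>0}e^{-pu/2+p^2\tau^2T/2}=e^{-u^2/(8T\tau^2)}=e^{-u-v}.$$
Multiplying by the probability of the alarm gives $\varepsilon e^{-u-v}=\delta e^{-v}$. ∎

For agents whose entropy $\kappa_i$ is not small, we use a second procedure.

**Lemma 4 (Imitation).** *Let $P$ be a local policy and $Q$ a law on records, with $\kappa=\mathrm{KL}(Q\|P)<\infty$. There is a local policy with a virtual record of law $Q$, having the same actions as the true record. Its number $J$ of edits satisfies, for every $\varepsilon>0$:*

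*(a) $\mathbb EJ\le\sqrt{T\kappa/2}$ and $\mathbb P(J>\varepsilon T)\le 8\kappa/(\varepsilon^2T)+e^{-\varepsilon T/2}$;*

*(b) if $dQ/dP\le e^b$, then $\mathbb P(J>\varepsilon T)\le e^{b/2-\varepsilon^2T/32}+e^{-\varepsilon T/2}$.*

*Proof.* At time $t$, draw the action from its conditional law under $Q$, given the virtual past. Let $q_t$ be the conditional law of the next noise value under $Q$. After observing $w_t$, draw $\tilde w_t$ so that $(w_t,\tilde w_t)$ is a maximal coupling of $\nu_t$ and $q_t$. The virtual record then has law $Q$, and an edit occurs with conditional probability $p_t=\mathrm{TV}(q_t,\nu_t)$.

Put $S=\sum_tp_t^2$, so that $\sum_tp_t\le\sqrt{TS}$. Successive conditioning gives $\mathbb E\exp\big(J-(e-1)\sum_tp_t\big)\le1$. Therefore
$$\mathbb P(J>\varepsilon T)\le\mathbb P(S>\varepsilon^2T/16)+e^{-\varepsilon T/2}.\tag{5}$$
Pinsker's inequality and the chain rule give $\mathbb ES\le\kappa/2$. Together with (5) and $\mathbb EJ=\mathbb E\sum_tp_t$, this proves (a).

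For (b), write $dQ/dP$ as a product of conditional densities. Under $Q$, the conditional mean of each factor raised to the power $-1/2$ is a Hellinger affinity. It is at most $1$ for an action, and at most $(1-p_t^2)^{1/2}\le e^{-p_t^2/2}$ for the noise at time $t$. Hence $\mathbb E_Q[(dQ/dP)^{-1/2}e^{S/2}]\le1$, and so $\mathbb Ee^{S/2}\le e^{b/2}$. Markov's inequality in (5) completes the proof. ∎

## Appendix D. Proof of the Main Guarantees

We use repeatedly that the means of $\xi_i(\cdot,m)$ under two laws differ in norm by at most twice their total variation distance.

*Proof of Theorem 1.* Apply Lemma 3 and put $k_0=K/(\varepsilon^2T)=2d\varepsilon^{-2}\log(3/\varepsilon)$. If $N\le k_0$ there is nothing to prove, so assume $N>k_0\ge\varepsilon^{-2}$. We define a local policy $R_i$ for each agent, and write
$$f_i=R_i\big(c_i(\cdot,m)>M_i+10L\varepsilon\big),\qquad e_i=\big\|\mathbb E_{R_i}\xi_i(\cdot,m)-\mathbb E_{Q_i}\xi_i(\cdot,m)\big\|.$$

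*Agents with $\kappa_i>\varepsilon^2e^{-\varepsilon T/4}$.* Let $R_i$ imitate $Q_i$. Lemmas 1(ii) and 4(a) give
$$f_i\le\frac{8\kappa_i}{\varepsilon^2T}+e^{-\varepsilon T/2}\le\frac{\kappa_i}{\varepsilon^2T}\big(8+Te^{-\varepsilon T/4}\big),\qquad e_i\le L\sqrt{\kappa_i/T}.$$

*The remaining agents.* If $\kappa_i=0$ or $\varepsilon^2T\le1$, take $R_i=P_i$. Then $f_i\le\kappa_i/(\varepsilon^2T)$ by Lemma 3(b).

Otherwise run Algorithm 1 on $P_i$ and $\mathcal F_i$, with $\delta=\kappa_i$ and $v=\varepsilon^2T$. Here $u\ge\varepsilon T/4$, so (3) gives $r\le1+8\varepsilon T\le9\varepsilon T$. By Proposition 2 and Lemma 1(ii),
$$f_i\le2\kappa_ie^{-v}\le\frac{\kappa_i}{\varepsilon^2T}.$$
In either case $\mathrm{TV}(R_i,Q_i)\le\varepsilon+\sqrt{\kappa_i/2}\le2\varepsilon$, so $e_i\le4\varepsilon$.

*Summation.* By Lemma 3(a), $\sum_if_i\le k_0(8+Te^{-\varepsilon T/4})$. By Lemma 3(c) and the Cauchy–Schwarz inequality,
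$$B(m,R)\le2L\varepsilon+4\varepsilon+L\sqrt{K/(NT)}\le5L\varepsilon .$$
In Lemma 2, the event $\{D>2\varepsilon\}$ adds at most $Ne^{-N\varepsilon^2/2}\le\varepsilon^{-2}\le k_0$ to the expected count. Off this event, every agent with $c_i(\omega_i,m)\le M_i+10L\varepsilon$ has
$$C_i\le M_i+10L\varepsilon+L^2(5L+2)\varepsilon\le M_i+9L^3\varepsilon.$$
This proves the main inequality.

The stated bounds on the last factor follow from $Te^{-\varepsilon T/4}\le4/(e\varepsilon)$ and $Te^{-\sqrt T/4}\le64e^{-2}<9$. Finally, take a centralized policy with $\mathbb E\max_iC_i\le V_{\rm cen}+\varepsilon$. Markov's inequality gives
$$\mathbb P\big(\max_iC_i\le V_{\rm cen}+2\varepsilon\big)\ge\frac{\varepsilon}{V_{\rm cen}+2\varepsilon}\ge\frac\varepsilon3 .\qquad\blacksquare$$

*Proof of Theorem 2.* Write $\bar\rho=\bar\rho(n,T)$. Clearly $V_{\rm cen}\le V_{\rm dec}$.

**Step 1: The number of edits.** We claim that
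$$v=4\log T\ \text{ and }\ u\ge\tfrac13\log n\quad\Longrightarrow\quad r/T\le C\bar\rho.\tag{6}$$
The right side of (3) decreases in $u$, so it suffices to evaluate it at $u=\frac13\log n$. If $T\le n$, then $v\le12u$ and
$$\frac rT\le\frac1T+C\log T\,\min\Big\{\frac1{\log n},\frac1{\sqrt{T\log n}}\Big\}\le C\bar\rho.$$
If $T>n$, then $r/T\le C(\log T)^{3/2}T^{-1/2}\le Cn^{-1/3}\le C\bar\rho$.

**Step 2: From the program to a decentralized policy.** At a feasible point with one policy per type, $\sum_i\delta_i\le1$ and hence $\delta_i\le1/n$. With $\varepsilon=n^{-1/3}$ we get $u\ge\frac23\log n$, so (6) applies.

By Proposition 2, some virtual record fails with probability at most $2T^{-4}$, and the bias increases by at most $2n^{-1/3}$. Costs lie in $[0,1]$, so Lemmas 1(ii) and 2 give
$$\mathbb E\max_iC_i\le M+C\bar\rho+2T^{-4}+L^2\big(B(m,R)+2n^{-1/3}+N^{-1/2}\big).$$
Since $N\ge n$, this proves the last assertion of the theorem. Taking the infimum gives $V_{\rm dec}\le V_{\rm mf}+C\bar\rho$.

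**Step 3: From a centralized policy to the program.** Now let $A=400d$ and $\varepsilon=A\bar\rho$. Since $V_{\rm mf}\le1+2L^2$, we may assume $\varepsilon\le1/4$. Then
$$T\ge4A,\qquad \varepsilon\ge n^{-1/3},\qquad \log(3/\varepsilon)\le\min\{\log T,\log n\}.$$
Apply Lemma 3 with $M_i=V_{\rm cen}+2\varepsilon$. We have $K\le T^3$ and $\kappa_i\le K/n$.

*Agents with $\kappa_i\le n^{-2/3}$.* If $\kappa_i=0$, take $R_i=P_i$. Otherwise run Algorithm 1 on $P_i$ and $\mathcal F_i$, with this $\varepsilon$, with $\delta=\kappa_i$ and with $v=4\log T$. Then $u\ge\frac13\log n$, so (6) applies. The failure probabilities of these virtual records sum to at most $2KT^{-4}\le2/T$. As before, $\mathrm{TV}(R_i,Q_i)\le2\varepsilon$.

*Agents with $\kappa_i>n^{-2/3}$.* If such an agent exists, then $n^{1/3}\le K\le T^3$. There are therefore at most $Kn^{2/3}\le T^9$ of them. Also $\log n\le9\log T$, which gives $\bar\rho\ge\frac1{12}\sqrt{(\log T)/T}$. Our choice of $A$ now yields
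$$\varepsilon^2T\ge640\log T,\qquad \frac{\kappa_i}{\varepsilon}\le\frac{2dT\log n}{n\varepsilon}\le\frac{2d}{A^3}\,\varepsilon^2T\le\frac{\varepsilon^2T}{32}.\tag{7}$$

Let $\phi=dQ_i/dP_i$ and $\mathcal G=\{\log\phi\le1+\kappa_i/\varepsilon\}$. The function $\phi\log\phi-\phi+1$ is nonnegative, has $P_i$-integral $\kappa_i$, and exceeds $\phi\kappa_i/\varepsilon$ outside $\mathcal G$. Hence $Q_i(\mathcal G^c)\le\varepsilon$.

The law $Q_i'=Q_i(\cdot\mid\mathcal G)$ is thus within total variation distance $\varepsilon$ of $Q_i$ and gives no mass to $\mathcal F_i$. By (7), it satisfies $dQ_i'/dP_i\le\exp(2+\varepsilon^2T/32)$. Let $R_i$ imitate $Q'_i$. Lemma 4(b) and (7) give
$$\mathbb P(J>\varepsilon T)\le4e^{-\varepsilon^2T/64}\le4T^{-10}.$$
These probabilities sum to at most $4/T$. Also $\mathbb EJ\le2\varepsilon T$. By Lemma 1(ii), the means of $\xi_i(\cdot,m)$ under $R_i$ and $Q_i$ differ by at most $C\varepsilon$.

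Combining the two classes with Lemmas 1(ii) and 3, we obtain
$$\sum_iR_i\big(c_i(\cdot,m)>V_{\rm cen}+C\varepsilon\big)\le\frac6T\le1,\qquad B(m,R)\le C\varepsilon .$$
So $M=\min\{1,V_{\rm cen}+C\varepsilon\}$ is feasible in (2), and $V_{\rm mf}\le V_{\rm cen}+C\bar\rho$. ∎

## Appendix E. Proof of the Lower Bounds

Every example has *workers* and *helpers*. The state of a worker is $(w_t,w_{t-1})$, with a fixed symbol before time $1$. The distance between two states is $\frac12$ for a difference in the first entry plus $\frac14$ for a difference in the second. Thus $\theta=\frac12$, $\bar\theta=0$ and $L\le3$.

Helpers have no state and no noise. Unless stated otherwise, a helper contributes its current action $a_t\in\mathbb B$ to the mean field, and a worker has no actions and contributes $0$.

We specify raw costs in $[-2,2]$. Helpers always pay $-2$, so they never determine the maximum. Unspecified worker costs are $0$. The map $x\mapsto(x+2)/16$ turns the raw costs into costs satisfying Assumption 1.

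Under a decentralized policy, the mean field in each example is independent of the workers' noise. This remains true when agents share a seed and observe the past mean field.

### E.1 Proof of Theorem 3(i)

Take $n$ workers and $n$ helpers. Let $y_t$ be $2\mu_t$ truncated to $[-1,1]$, so the planner can give $y_t$ any value in $[-1,1]$. It suffices to find, for each of the three terms, a model whose gap is at least a constant multiple of that term.

**The term $1/T$.** A worker's first noise $w_1$ is $0$ with probability $1-1/n$, and is a uniform sign otherwise. Its cost at time $2$ is $|w_1|-w_1y_2\ge0$.

Let $q$ be the probability that some worker has $w_1\ne0$. Under a decentralized policy, the first such worker has conditional mean cost $1$. So the expected maximal total cost is at least $q$.

With probability at least $1/e$, there is exactly one such worker. The planner then sets $y_2$ equal to its sign, and otherwise sets $y_2=0$. This achieves at most $q-1/e$. The raw gap in time-averaged cost is at least $1/(eT)$.

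**The middle term.** Put $\lambda=C_0\big(\frac{\log n}T+\sqrt{\frac{\log n}T}\big)$, where $C_0\ge2$ is a large absolute constant. The middle term equals $C_0\log T/(\lambda T)$. If $T$ is bounded by an absolute constant, or if $\log T<100\lambda$, it is $O(1/T)$ and the first example suffices. Assume from now on that neither holds.

*The model.* Let $T_1=2\lfloor T/4\rfloor$. For $t\le T_1$, the noise is Bernoulli$(p)$ and the worker pays $w_t$. We take $p=\frac12$ if $\log n\le T_1/1000$, and $p=\frac14n^{-2/T_1}$ otherwise. For $t>T_1$ the noise is a uniform sign, and for $t\ge T_1+2$ the worker pays $-w_{t-1}y_t$.

Let $S_i$ be the total cost of worker $i$ up to time $T_1$, and let $S_*=\max_iS_i$. Under a decentralized policy, a worker attaining $S_*$ has later costs of mean zero. So the expected maximal total cost is at least $\mathbb ES_*$.

*The binomial tail.* Let $G(x)=\mathbb P(S_i\ge x)$, and let $x_*$ be the largest integer with $G(x_*)\ge1/n$. We claim that
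$$nG(x_*+1-j)\le e^{\lambda j}\qquad(j=0,1,2,\dots).\tag{8}$$
Binomial tails are log-concave. So for any integer $x'$ with $x_*+1<x'\le T_1$, every increment of $-\log G$ up to $x_*+1$ is at most
$$\frac{-\log G(x')}{x'-x_*-1}.$$
Since $nG(x_*+1)<1$, it is enough to make this ratio at most $\lambda$.

If $p=\frac12$, Hoeffding's inequality gives $x_*\le T_1/2+\sqrt{T_1\log n}$. We use the bound $G(T_1/2+z)\ge\frac1{15}e^{-16z^2/T_1}$, valid for even $T_1$ and integers $0\le z\le T_1/8$ [17, Proposition 7.3.2]. With $x'=T_1/2+\lceil3\sqrt{T_1\log n}\rceil$, the ratio is $O(\sqrt{(\log n)/T})$.

Otherwise $G(T_1/2)\le2^{T_1}p^{T_1/2}=1/n$, so $x_*\le T_1/2$. With $x'=T_1$ we have $-\log G(x')=T_1\log4+2\log n=O(\log n)$, and the ratio is $O((\log n)/T)$. This proves (8).

*The planner's policy.* Set $\Delta=\lfloor\log T/(10\lambda)\rfloor$ and $x=x_*-\Delta$. Our assumptions give $\Delta\ge10$ and $\lambda\Delta\ge20$. Call worker $i$ *critical* if $S_i>x$. By (8), the expected number of critical workers is at most $T^{1/10}$. Hence the event
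$$\mathcal E=\{S_*\ge x_*\text{ and at most }4T^{1/10}\text{ workers are critical}\}$$
has probability at least $1-\frac1e-\frac14\ge\frac13$.

Off $\mathcal E$, the planner sets $y_t=0$. On $\mathcal E$, it reserves $\lfloor T^{9/10}/12\rfloor$ of the times $t\ge T_1+2$ for each critical worker $j$. At those times it sets
$$y_t=\alpha\,w^j_{t-1},\qquad \alpha=\frac1{\lambda\sqrt T}\le1,$$
and at all other times it sets $y_t=0$. Because $T$ is large, each critical worker saves at least $\Delta$ at its reserved times.

*The effect on everyone else.* Let $W_i$ be the total cost of worker $i$ at times reserved for other workers. Given the first phase, $W_i$ is a sum of at most $T$ independent uniform values $\pm\alpha$. So its conditional exponential moment satisfies $\mathbb E[e^{2\lambda W_i}\mid S_1,\dots,S_n]\le e^2$.

Put $U=\max_i\big(\min\{S_i,x\}-x+W_i\big)$. On $\mathcal E$, every worker has total cost at most $S_*-\Delta+U$. For critical workers this follows from the saving $\Delta$, and for the others from $x\le S_*-\Delta$. By (8),
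$$\mathbb Ee^{2\lambda U}\le e^2\int_0^\infty2\lambda e^{-2\lambda z}\,n\,\mathbb P(S_1\ge x-z)\,dz\le2e^2e^{\lambda(\Delta+1)}.$$
Jensen's inequality now gives
$$\mathbb E[U\mid\mathcal E]\le\frac{\Delta+1}2+\frac{\log(6e^2)}{2\lambda}\le\frac{2\Delta}3 .$$
The planner therefore achieves expected maximal total cost at most $\mathbb ES_*-\Delta/9$. The raw gap is at least $\Delta/(9T)\ge c\log T/(\lambda T)$.

**The term $n^{-1/3}$.** Let $C_1$ be a large absolute constant. If $T\le n^{1/3}$, then $1/T\ge n^{-1/3}$. If $n^{1/3}<T\le C_1n^{2/3}\log n$, the middle term is at least $cn^{-1/3}$. So assume $T>C_1n^{2/3}\log n$, and put $\zeta=\frac12n^{-1/3}$.

The noise of each worker consists of uniform signs. At time $1$, each worker chooses whether to volunteer, $a_1\in\{0,1\}$.

- At odd times, workers contribute $a_1$ to the mean field and helpers contribute $0$. Thus $y_t$ is the fraction of workers who volunteered. Each worker pays $(\zeta-y_t)^+$.
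- At even times, the helpers set $y_t$ as before. Each worker pays $a_1(\zeta-w_{t-1}y_t)$.

Consider a decentralized policy and condition on the choices made at time $1$. If nobody volunteers, every worker has time-averaged cost at least $\zeta/2$. Otherwise a volunteer has expected time-averaged cost at least $\zeta/3$.

The planner appoints $k=\lceil n^{2/3}\rceil$ volunteers, which makes all costs at odd times vanish. At even times it sets $y_t$ to the sign of the sum of the volunteers' values $w_{t-1}$. By symmetry and Khintchine's inequality, each volunteer has
$$\mathbb E[w_{t-1}y_t]\ge(2k)^{-1/2}\ge\zeta.$$
Its costs at even times are independent, have nonpositive mean and lie in an interval of length $2$. The other workers pay nothing. The sub-Gaussian maximal inequality bounds the planner's value by $\sqrt{\log(k+1)/T}\le\zeta/6$. The raw gap is at least $\zeta/6$. ∎

### E.2 Proof of Theorem 3(ii)

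Take $k$ workers and $N-k\ge N/2$ helpers. The planner can then place $\mu_t$ anywhere in $\frac12\mathbb B$. By a volume argument, this ball contains points $z_1,\dots,z_{2^d}$ at mutual distance at least $\frac14$.

A worker's noise is a uniform vector in $\{-1,1\}^{2^d}$. Its cost at times $t\ge2$ is
$$-\sum_{j=1}^{2^d}w_{t-1}(j)\big(\tfrac18-|\mu_t-z_j|\big)^+ .$$
The bumps have disjoint interiors, so this is $1$-Lipschitz in $\mu_t$.

The planner chooses the point $z_j$ that maximizes $\frac1k\sum_iw^i_{t-1}(j)$. For $k\ge d$, the expected maximum of $2^d$ independent averages of $k$ uniform signs is at least $c\sqrt{d/k}$, by the standard lower bound on binomial tails. By symmetry, the costs of each worker at times $t\ge2$ are i.i.d. with mean at most $-c\sqrt{d/k}$. By the law of large numbers, the planner's raw value is at most $-c\sqrt{d/k}$ for large $T$, with a smaller $c$.

Under a decentralized policy, the raw cost of each worker is symmetric about $0$. It is therefore nonnegative with probability at least $\frac12$. Summing over the $k$ workers and rescaling proves the claim. ∎
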